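# Boolean Computation with SiLU and Sigmoid Networks: Two Neurons Can Replace Linearly Many Threshold or ReLU Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

DasGupta and Schnitger showed in 1996 that a smooth network with two neurons can compute a Boolean function of $n$ variables that requires $\Omega(\log n)$ threshold gates. We raise this gap to $\Omega(n)$. The bound holds against networks of threshold and ReLU gates with arbitrary depth and real weights, even if they only have to achieve an exponentially small correlation under a suitable distribution. It holds for an explicit function and, with high probability, for a two-neuron network with Gaussian weights. For SiLU, logistic and tanh activations the linear order is optimal: a one-hidden-layer network with $s$ neurons and arbitrary real weights is simulated exactly by $3ns$ threshold and ReLU gates. The mechanism is that a shifted and rescaled smooth neuron computes a square to any accuracy. It also gives networks of size $\mathcal O(\sqrt{n\log n})$ for inner product and for Maass's coincidence detection function, which is optimal up to a logarithmic factor at polynomial precision.

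## 1 Introduction

The comparison of analog and discrete neurons on Boolean inputs is one of the oldest questions in the complexity theory of neural networks; see the survey [20]. Maass, Schnitger and Sontag [16] found functions that have sigmoid networks of depth two and bounded size, but no such threshold circuits. DasGupta and Schnitger [7] removed the restriction on depth. Their unary squaring function is computed by two smooth neurons and requires $\Omega(\log n)$ threshold gates.

Other results concern networks of growing size. Koiran [11] showed that the selection function has sigmoid networks of size $\mathcal O(\sqrt n)$ and requires $\Omega(n/\log n)$ threshold gates. Maass [15] considered coincidence detection, which one spiking neuron computes. He proved lower bounds of $\Omega(n/\log n)$ for threshold gates, $\Omega(\sqrt n)$ for piecewise polynomial gates and $\Omega(n^{1/4})$ for logistic gates. Li, Reichman, Williams and Wu [12] have recently returned to the gate, weight and wire complexity of sigmoid networks.

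These works leave a basic question unanswered: *how many discrete gates can a bounded number of smooth neurons replace?* To our knowledge, the logarithm of [7] has remained the best lower bound. Approximation theory does not answer the question. Its lower bounds for ReLU networks count linear pieces along a segment [23], whereas a network on the Boolean cube may weight each bit separately and only has to produce a sign.

We show that the gap is linear. Our starting point is the construction of Ayena [3], who approximates $t^2$ with a fixed number of SiLU neurons by evaluating them at $a\pm\beta t$ and shrinking the scale $\beta$. Earlier forms of this device appear in [16, 7, 13]. We use it at the scale $\beta=2^{-\Theta(n)}$, where a curved decision boundary performs exact arithmetic on integers of $\Theta(n)$ bits.

Section 2 fixes the model. Section 3 contains the following results.

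- Theorems 1 and 2 show that binary squaring is computed by two smooth neurons and requires $\Omega(n)$ threshold or ReLU gates, even on average.
- Corollary 1 gives an exponential separation in depth two, and a dichotomy between piecewise affine activations and all other piecewise smooth ones.
- Theorem 3 shows that the linear gap is typical. It holds for every curved decision boundary placed after a Gaussian first layer.
- Theorem 4 and Corollary 2 give matching upper bounds. The largest gap is $\Theta(n)$ for one hidden layer with arbitrary weights, and $\Theta(p)$ for networks of bounded size and precision $p\in[\log n,n]$.
- Theorems 5 and 6 determine, up to logarithms and at polynomial precision, the trade-off between size and depth for coincidence detection and inner product.

Section 4 discusses the parameters and the limits of these results.

The lower bound follows the communication approach to threshold gates [8, 19] and uses two known ideas. Proposition 1 is a spectral form of the discrepancy bounds for half-planes in [10, 2]. The partition argument in Proposition 2 is that of Chattopadhyay, Lovett and Vinyals [5]. We prove both in the form needed. The new steps are to find the half-plane problem inside explicit and random smooth networks, and to give simulations that match the resulting bound.

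## 2 Definition of networks and Boolean computation

**Definition.** A *network* of size $s$ on inputs $\mathbf x\in\{0,1\}^n$ is a sequence of gates, or neurons,

$$
g_j=\phi_j\Big(b_j+\sum_{i\le n}w_{ji}x_i+\sum_{i<j}w'_{ji}g_i\Big),\qquad j=1,\dots,s,
$$

with real coefficients. The argument of $\phi_j$ is the *pre-activation* of the gate. The output gate $g_s$ is a threshold gate, $\phi_s(t)=\mathbf 1[t\ge0]$, and the other gates are *hidden*. The *depth* is the largest number of gates on a path, so one hidden layer means depth two.

- In a *$\phi$-network*, every hidden gate has activation $\phi$.
- In a *piecewise linear (PL) network*, every hidden gate is a threshold gate or a ReLU gate.
- A network has *precision* $p\ge1$ if its coefficients have absolute value at most $2^p$ and its output pre-activation has absolute value at least $2^{-p}$ on every input.

Let $L(f)$ be the least size of a PL network computing $f$, and let $T(f)$ be the least size when only threshold gates are allowed. Thus $L(f)\le T(f)$. Neither quantity restricts depth or precision.

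An activation $\phi$ is *admissible* if it is $C^3$ near some point $a$ with $\phi''(a)\ne0$. The *standard* activations are

$$
\sigma(t)=\frac1{1+e^{-t}},\qquad \tanh t=2\sigma(2t)-1,\qquad \mathrm{SiLU}(t)=t\,\sigma(t).
$$

They are admissible, as are GELU and softplus.

**Convention.** We write $[q]=\{0,\dots,q-1\}$. Logarithms are in base $2$, and $n$ is sufficiently large. Positive constants $c,C$ may depend on the activation and may change between statements.

## 3 Theoretical results: a linear gap between smooth and piecewise linear gates

### 3.1 A two-neuron building block: comparing with a square

We first state the rescaling argument for a general decision boundary. A function $F:\mathbb R^k\to\mathbb R$ is *curved* at $z_0$ if it is $C^3$ near $z_0$, if $F(z_0)=0$ and $\nabla F(z_0)\neq0$, and if some vector $\tau$ satisfies

$$
\nabla F(z_0)\cdot\tau=0,\qquad \kappa:=\tfrac12\,\tau^{\top}\nabla^2F(z_0)\,\tau\ne0 .
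$$

In that case we fix a vector $\nu$ with $\nabla F(z_0)\cdot\nu=-\kappa$.

**Lemma 1.** *Let $F$ be curved at $z_0$. There is $c_F\in(0,1)$ such that, for $B\ge1$ and $\beta=c_FB^{-3}$,*

$$
\left|\frac{F(z_0+\beta u\,\tau+\beta^2v\,\nu+\rho)}{\kappa\beta^2}-(u^2-v)\right|\le\frac14
$$

*whenever $|u|\le B$, $|v|\le B^2$ and $\|\rho\|\le\beta^3$.*

*Proof.* The displacement from $z_0$ has norm $\mathcal O(\beta B)$ and differs from $\beta u\tau$ by $\mathcal O(\beta^2B^2)$. In Taylor's formula, the linear term is $-\kappa\beta^2v+\mathcal O(\beta^3)$, the quadratic term is $\kappa\beta^2u^2+\mathcal O(\beta^3B^3)$, and the remainder is $\mathcal O(\beta^3B^3)$. After division by $\kappa\beta^2$, the error is $\mathcal O(\beta B^3)=\mathcal O(c_F)$. ∎

For $n=3m$, read the input as the binary expansions of $u\in[2^m]$ and $v\in[4^m]$. The *binary squaring function* is

$$
\mathrm{SQ}_n(u,v)=\mathbf 1[u^2\ge v].
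$$

The network of [7] computes it once the scale is made exponentially small.

**Theorem 1.** *For every admissible $\phi$, the function $\mathrm{SQ}_n$ has a $\phi$-network of size $2$ and precision $\mathcal O(n)$.*

*Proof.* The function $F(z_1,z_2)=\phi(z_1)-z_2$ is curved at $(a,\phi(a))$, with $\tau=(1,\phi'(a))$, $\kappa=\phi''(a)/2$ and $\nu=(0,\kappa)$. Apply Lemma 1 with $B=2^m$ and with $v-\frac12$ in place of $v$. It shows that

$$
\frac{\phi(a+\beta u)-\phi(a)-\phi'(a)\beta u}{\kappa\beta^2}-v+\frac12
$$

is within $\frac14$ of the half-integer $u^2-v+\frac12$. Take this expression as the output pre-activation. It involves one hidden gate, and its coefficients are bounded by $2^{\mathcal O(n)}$. ∎

**Remark 1.** If direct connections from the inputs to the output are forbidden, a second hidden neuron supplies the linear terms through a first-order difference quotient.

### 3.2 A linear lower bound

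**Theorem 2.** *There are $c>0$ and, for each large $n=3m$, a distribution $\mu$ on $\{0,1\}^n$ such that every PL network $N$ of size at most $cn$ satisfies*

$$
\big|\mathbb E_\mu[(2\,\mathrm{SQ}_n-1)(2N-1)]\big|\le2^{-cn}.
$$

*In particular, $T(\mathrm{SQ}_n)\ge L(\mathrm{SQ}_n)>cn$.*

The proof rests on two propositions about an auxiliary function. Let $q\ge4$ be a power of two and let $\Omega=[q]\times[q^2]$. For a *row* $(x,x')\in\Omega$ and a *column* $(y,y')\in\Omega$, put

$$
h_q=\mathbf 1[xy+x'+y'\ge q^2].
$$

Let $g:\mathbb Z\to\{-1,0,1\}$ equal $1$ on $[0,q)$, $-1$ on $[-q,0)$ and $0$ elsewhere. Let $G$ be the $\Omega\times\Omega$ matrix with entries $g(xy+x'+y'-q^2)$. Every nonzero entry of $G$ equals the corresponding value of $2h_q-1$.

**Proposition 1.** *The matrix $G$ has at least $q^5/4$ nonzero entries, and its operator norm is at most $16q^{3/2}$.*

*Proof.* Take $x,y<q/2$ and an integer $z\in[-q,q)$. Then $t=q^2-xy+z$ lies in $[q^2/2,\,5q^2/4)$, so $x'+y'=t$ has at least $q^2/2$ solutions in $[q^2]^2$. This gives $(q/2)^2\cdot2q\cdot q^2/2=q^5/4$ nonzero entries.

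Write $\mathrm e(\theta)=e^{2\pi i\theta}$. For $0<|\theta|\le\frac12$,

$$
\hat g(\theta):=\sum_z g(z)\mathrm e(-\theta z)=(1-\mathrm e(q\theta))\sum_{z\in[q]}\mathrm e(-\theta z),
$$

and hence $|\hat g(\theta)|\le\min\{2\pi q^2|\theta|,\,1/|\theta|\}$.

For $\xi,\zeta\in\mathbb R^\Omega$, put $\xi_x(\theta)=\sum_{x'}\xi(x,x')\mathrm e(\theta x')$, and define $\zeta_y(\theta)$ likewise. Fourier inversion gives

$$
\xi^\top G\zeta=\int_{-1/2}^{1/2}\hat g(\theta)\,\mathrm e(-\theta q^2)\sum_{x,y\in[q]}\mathrm e(\theta xy)\,\xi_x(\theta)\zeta_y(\theta)\,d\theta .
$$

By Cauchy–Schwarz and Parseval,

$$
\|G\|\le\sup_{\theta\ne0}|\hat g(\theta)|\,\|E_\theta\|,\qquad E_\theta=(\mathrm e(\theta xy))_{x,y\in[q]}.
$$

The large sieve inequality [17] states that if the reals $\alpha_j$ are $\delta$-separated modulo $1$, then the matrix $(\mathrm e(\alpha_jy))_{j,\,y\in[q]}$ has squared norm at most $q+1/\delta$. Split $[q]$ into at most $1+2q|\theta|$ runs of at most $\lfloor1/|\theta|\rfloor$ consecutive integers. Within a run, the numbers $\theta x$ are $|\theta|$-separated modulo $1$. Therefore

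$$
\|E_\theta\|^2\le(1+2q|\theta|)(q+1/|\theta|).
$$

If $|\theta|\le1/q$, this is at most $6/|\theta|$, and $|\hat g(\theta)|\|E_\theta\|\le2\pi\sqrt6\,q^2|\theta|^{1/2}\le16q^{3/2}$. If $|\theta|\ge1/q$, it is at most $6q^2|\theta|$, and $|\hat g(\theta)|\|E_\theta\|\le\sqrt6\,q|\theta|^{-1/2}\le\sqrt6\,q^{3/2}$. ∎

Call a map $\iota:\Omega\times\Omega\to\{0,1\}^n$ *split* if each of its coordinates depends only on the row or only on the column. We say that $f$ *contains* $h_q$ if $f\circ\iota$ equals $h_q$ or $1-h_q$ for some split map $\iota$.

**Proposition 2.** *If $f$ contains $h_q$, there is a distribution $\mu$ such that every PL network $N$ of size $s$ satisfies*

$$
\big|\mathbb E_\mu[(2f-1)(2N-1)]\big|\le2^{9s+6}q^{-1/4}.
$$

*Proof.* Put $\eta=13/24$. A *rectangle* is the product of a set of rows and a set of columns.

*One comparison.* Let $R$ be a rectangle, $\alpha$ a real function of the row, and $\gamma$ a real function of the column. We claim that $R$ has a partition into rectangles $R'$ on which $\mathbf 1[\alpha+\gamma\ge0]$ is constant, with

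$$
\sum_{R'}|R'|^\eta\le2^9|R|^\eta. \tag{1}
$$

Sort the rows by $\alpha$ and the columns by $\gamma$. Repeat the last row and the last column until both side lengths are powers of two. This multiplies the area by at most $4$. Now cut every nonconstant block into four equal blocks, repeatedly. When a nonconstant block has only one row or one column, cut it into two constant pieces instead.

The blocks of level $l$ belong to a $2^l\times2^l$ grid. If a block contains a $1$, all later blocks on the same diagonal consist of $1$'s. Each diagonal therefore has at most one nonconstant block, and level $l$ has fewer than $2^{l+1}$ of them. It follows that level $l$ contributes at most $8\cdot2^l$ final pieces, each of area at most $4^{1-l}|R|$. Delete the repeated rows and columns. Since

$$
8\cdot4^\eta\sum_{l\ge0}2^{-l/12}<2^9,
$$

we obtain (1).

*All gates.* Feed $\iota$ to $N$ and treat the gates in order. Suppose that, on a rectangle, each earlier pre-activation is either always nonnegative or always negative. Each earlier gate is then an affine function of the input bits on that rectangle. As $\iota$ is split, the next pre-activation has the form $\alpha+\gamma$ there, and (1) applies. After $s$ steps we have a partition $\mathcal R$ of $\Omega\times\Omega$ into rectangles on which $N\circ\iota$ is constant, and

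$$
\sum_{R\in\mathcal R}|R|^{1/2}\le\sum_{R\in\mathcal R}|R|^{\eta}\le2^{9s}(q^6)^\eta=2^{9s}q^{13/4}.
$$

*Correlation.* Let $\mu$ be the image under $\iota$ of the uniform distribution on the nonzero entries of $G$. The sum of $G$ over a rectangle $R$ has absolute value at most $\|G\|\,|R|^{1/2}$. By Proposition 1, the absolute correlation is at most

$$
4q^{-5}\cdot16q^{3/2}\cdot2^{9s}q^{13/4}=2^{9s+6}q^{-1/4}. \qquad ∎
$$

*Proof of Theorem 2.* By Proposition 2, it suffices to show that $\mathrm{SQ}_n$ contains $h_q$ for $q=2^{\lfloor m/44\rfloor}$. Put $K=q^4$ and

$$
X=K^3+xK^2+x',\qquad Y=K^3+yK+y',\qquad Z=K^6+xK^5+yK^4+q^2K^3 .
$$

Expanding the product gives

$$
XY-Z=(xy+x'+y'-q^2)K^3+\big(xy'K^2+x'yK+x'y'\big).
$$

The last bracket lies in $[0,K^3)$. Hence $XY\ge Z$ exactly when $h_q=1$.

Next put $J=K^7$ and

$$
u=JX+Y,\qquad v=J^2X^2+2JZ+Y^2 .
$$

Then $u^2-v=2J(XY-Z)$, so $\mathbf 1[u^2\ge v]=h_q$. Moreover $u<K^{11}\le2^m$ and $v<K^{21}\le4^m$.

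It remains to check that this map is split. The numbers $X,Y,X^2,2Z,Y^2$ are smaller than $J$, so they are the base-$J$ digits of $u$ and $v$. The digits $X,X^2$ depend only on the row, and $Y,Y^2$ only on the column. The base-$K$ digits of $Z$ are $1,x,y,q^2,0,0,0$. Since $J$ and $K$ are powers of two, every bit of $u$ and $v$ depends on one side only. ∎

**Corollary 1.**

(i) *Suppose that $\mathrm{SQ}_n=\mathbf 1[w_0+\sum_{j\ge1}w_jN_j\ge0]$, where the $w_j$ are integers and the $N_j$ are PL networks of size at most $cn$. Then $\sum_{j\ge0}|w_j|\ge2^{\Omega(n)}$. In particular, depth-two threshold circuits with polynomially bounded integer output weights need exponential size.*

(ii) *Let $\phi$ be $C^3$ outside a finite set. If $\phi$ is piecewise affine, every function with a $\phi$-network of size $s$ has $T(f)\le2^{\mathcal O(s)}$, independently of $n$. Otherwise, some function with a $\phi$-network of size $2$ has $T(f)=\Omega(n)$.*

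*Proof.* Part (i) is the discriminator argument of [9]. With $f=\mathrm{SQ}_n$, every input satisfies

$$
(2f-1)\Big(w_0+\tfrac12+\sum_{j\ge1}w_jN_j\Big)\ge\tfrac12 .
$$

Theorem 2, applied to $N_j$ and to a constant network, bounds $|\mathbb E_\mu(2f-1)|$ and $|\mathbb E_\mu(2f-1)N_j|$ by $2^{-cn}$. Taking expectations gives the claim.

For (ii), if $\phi$ is piecewise affine, the network can be evaluated gate by gate with a decision tree that makes $\mathcal O(s)$ affine comparisons on the input. Use one threshold gate for each comparison in the tree, one for each accepting leaf, and one for their disjunction. If $\phi$ is not piecewise affine, it is admissible, and Theorems 1 and 2 apply. ∎

### 3.3 Networks with a random first layer

The weights in Theorem 1 are large and carefully chosen. Neither feature is needed, because the subset sums of ordinary weights already reach exponentially small scales.

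**Theorem 3.** *Let $F:\mathbb R^k\to\mathbb R$ be curved at some point, and let $W\in\mathbb R^{k\times n}$ have independent $\mathcal N(0,1/n)$ entries. There is $c=c(F)>0$ such that, for large $n$ and with probability at least $1-2^{-cn}$, the function*

$$
f_W(\mathbf x)=\mathbf 1[F(W\mathbf x)\ge0]
$$

*satisfies the conclusion of Theorem 2. In particular, $L(f_W)>cn$.*

*Proof.* Let $F$ be curved at $z_0$, and divide the columns of $W$ into two halves. Lemma 3 in Appendix A gives $c_1>0$ such that, with probability $1-2^{-\Omega(n)}$, every point of norm at most $\|z_0\|+1$ is within $2^{-c_1n}$ of a subset sum of each half. Assume that this holds.

Put $B=2q$ and $\beta=c_FB^{-3}$, where $q$ is the largest power of two for which $2\cdot2^{-c_1n}\le\beta^3$. Then $\log q=\Omega(n)$. For each row $(x,x')$, choose the first half of the input bits so that their contribution to $W\mathbf x$ is within $2^{-c_1n}$ of

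$$
z_0+\beta x\,\tau+\beta^2(x^2-2x'+2q^2-1)\,\nu .
$$

For each column $(y,y')$, choose the second half so that their contribution is within $2^{-c_1n}$ of

$$
\beta y\,\tau+\beta^2(y^2-2y')\,\nu .
$$

This defines a split map. On its image, $W\mathbf x=z_0+\beta u\tau+\beta^2v\nu+\rho$, where $\|\rho\|\le\beta^3$, $u=x+y\le B$, $|v|\le B^2$ and

$$
u^2-v=2(xy+x'+y'-q^2)+1 .
$$

This odd integer is positive exactly when $h_q=1$. By Lemma 1 it has the sign of $F(W\mathbf x)/\kappa$. Hence $f_W$ contains $h_q$, and Proposition 2 applies. ∎

For admissible $\phi$ and any fixed biases $b,b'$, the function $F(z_1,z_2)=\phi(z_1+b)-z_2-b'$ is curved at some point. The theorem therefore covers the two-neuron classifier

$$
\mathbf 1\big[\phi(w\cdot\mathbf x+b)\ge w'\cdot\mathbf x+b'\big]
$$

with Gaussian $w,w'$.

### 3.4 Matching upper bounds

We first record how accurately the activation has to be reproduced.

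**Lemma 2.** *Consider a $\phi$-network with standard $\phi$, size $s$, depth $d$ and precision $p$. There is an integer $P=\mathcal O(d(p+\log(n+s)))$ with the following property. If $\phi$ is replaced by any function within $2^{-P}$ of it on $[-2^P,2^P]$, the output pre-activation keeps its strict sign on every input.*

*Proof.* A standard activation is $2$-Lipschitz and satisfies $|\phi(t)|\le1+|t|$. Put $M=2^{p+2}(n+s)$, and let $P$ be least with $2^P\ge2^{p+1}M^d$. By induction on $l$, the original values and pre-activations at depth $l$ are bounded by $M^l$, and the replacement changes them by at most $M^l2^{-P}$. The new pre-activations thus stay in $[-2^P,2^P]$, and the last one changes by at most $2^{-p-1}$. ∎

**Theorem 4.** *Let $\phi$ be standard, and let $f$ have a $\phi$-network of size $s$.*

(i) *If the network has one hidden layer, then $L(f)\le3ns$, whatever its real weights.*

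(ii) *If it has depth $d$ and precision $p$, then $L(f)=\mathcal O\big(sd(p+\log(n+s))\big)$.*

*Proof.* Call a quantity *available* if it is an affine combination of the inputs and the gates already built. Suppose that $Y$ and a bit $b$ are available, and let $M$ bound $|Y|$ on the finite set of inputs. Then

$$
bY=\mathrm{ReLU}\big(Y+M(2b-1)\big)-Mb, \tag{2}
$$

so this product costs one gate. Let $\ell$ be an affine function of $r$ available bits. By (2), $Y\ell$ costs $r$ gates. The product $Ye^{-\ell}$ also costs $r$ gates, since it is obtained by successive multiplications by factors $e^{-wb}=1+(e^{-w}-1)b$.

(i) The output pre-activation has the form

$$
\ell_0+\sum_{j=1}^{s-1}\frac{m_j}{1+e^{-\ell_j}},
$$

where the $\ell_j$ and $m_j$ are affine in $\mathbf x$. It equals $A_{s-1}/D_{s-1}$, where $A_0=\ell_0$, $D_0=1$ and

$$
A_j=A_{j-1}(1+e^{-\ell_j})+m_jD_{j-1},\qquad D_j=D_{j-1}(1+e^{-\ell_j}).
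$$

Each step costs $3n$ gates. Since $D_{s-1}>0$, one threshold gate applied to $A_{s-1}$ computes $f$.

(ii) By Lemma 2, it suffices to approximate $\phi(t)$ within $2^{-P}$ on $[-2^P,2^P]$ with $\mathcal O(P)$ gates. Each successive binary digit of $t+2^P$ is a threshold function of $t$ and the earlier digits. Thus $\mathcal O(P)$ gates give a number $\tilde t$, affine in these digits, with $|t-\tilde t|\le2^{-P-2}$.

Write the nonnegative number $\phi(\tilde t)+2^{P+1}$ as $A/D$, with $D=1+e^{-\tilde t}$, or $D=1+e^{-2\tilde t}$ for tanh. As above, $\mathcal O(P)$ gates make $A$ and $D$ available. Long division now yields each binary digit of $A/D$ with two gates: a threshold gate compares the remainder with a fixed multiple of $D$, and (2) updates the remainder. After $\mathcal O(P)$ digits the division error is at most $2^{-P-1}$, so the total error is at most $2^{-P}$. ∎

**Corollary 2 (Size of the gap).** *Let $\phi$ be standard.*

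(i) *The largest ratio $L(f)/s$, over all functions $f$ of $n$ bits and all one-hidden-layer $\phi$-networks of any size $s$ computing them, is $\Theta(n)$.*

(ii) *Fix $s\ge2$ and let $\log n\le p\le n$. The largest value of $L(f)$, over functions of $n$ bits with a $\phi$-network of size at most $s$ and precision $p$, is $\Theta(p)$.*

*Proof.* The upper bounds are Theorem 4. The lower bounds follow from Theorems 1 and 2, applied to $\Theta(n)$ of the variables in (i) and to $\Theta(p)$ of them in (ii). ∎

### 3.5 Coincidence detection and inner product

Squaring at a fine scale also reduces the size needed for two classical functions. For $\mathbf x,\mathbf y\in\{0,1\}^n$, let

$$
\mathrm{CD}_n=\mathbf 1[\mathbf x\cdot\mathbf y\ge1],\qquad \mathrm{IP}_n=\mathbf x\cdot\mathbf y \bmod 2 .
$$

The first is the function of Maass [15]. The second requires linear decision trees of depth $\Omega(n)$ [8], and hence PL networks of size $\Omega(n)$. We pack many bits into one multiplication by Kronecker substitution. The division into blocks resembles the protocol of Aaronson and Wigderson [1].

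**Theorem 5.** *Let $\phi$ be admissible. For $d\ge C\log n$, both $\mathrm{CD}_n$ and $\mathrm{IP}_n$ have $\phi$-networks of depth at most $d$, precision $n^{\mathcal O(1)}$ and size*

$$
\mathcal O\Big(\frac{n\log n}{d}+\sqrt{n\log n}\Big).
$$

*Proof.* We first allow exact squaring gates. Divide the coordinates into $\lceil n/b\rceil$ blocks of length $b\le n$, padding with zeros. Put $K=8n$ and

$$
S=\sum_j\Big(\sum_{i\in[b]}x_{j,i}K^i\Big)\Big(\sum_{i\in[b]}y_{j,i}K^{-i}\Big).
$$

By the identity $4UV=(U+V)^2-(U-V)^2$, one layer of $2\lceil n/b\rceil$ squarings computes $S$. In the expansion of $S$, the coefficient of each power of $K$ is an integer in $[0,n]$, and the coefficient of $K^0$ is $\mathbf x\cdot\mathbf y$. Hence $0\le S\le K^b$ and

$$
S\equiv\mathbf x\cdot\mathbf y+\varepsilon\pmod K,\qquad0\le\varepsilon\le\frac n{K-1}\le\frac17 .
$$

It follows that $\mathrm{IP}_n=1$ exactly when $\cos(\pi S)<0$, and that $\mathrm{CD}_n=1$ exactly when $\cos(2\pi S/K)<\cos(\pi/K)$. Both comparisons have margin $\Omega(K^{-2})$.

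Let $\psi$ be the relevant angle, so $0\le\psi\le\pi K^b$. For $2^r\ge\pi K^b$, define

$$
t_0=1-\tfrac12(2^{-r}\psi)^2,\qquad t_{j+1}=2t_j^2-1 .
$$

The map $t\mapsto2t^2-1$ sends $\cos\theta$ to $\cos2\theta$. It preserves $[-1,1]$ and is $4$-Lipschitz there. Therefore

$$
|t_r-\cos\psi|\le4^r(2^{-r}\psi)^4=4^{-r}\psi^4,
$$

which is below half the margin for some $r=\mathcal O(b\log n)$.

Now replace each squaring by the two-neuron block of [3],

$$
\frac{\phi(a+\beta t)+\phi(a-\beta t)-2\phi(a)}{\phi''(a)\beta^2}=t^2+\mathcal O(\beta|t|^3),
$$

valid when $\beta|t|$ is small. All arguments are bounded by $2^{\mathcal O(b\log n)}$. Errors are amplified by at most $2^{\mathcal O(b\log n)}$, since $t\mapsto2t^2-1$ is $8$-Lipschitz on $[-2,2]$. Some $\beta=2^{-\mathcal O(b\log n)}$ therefore preserves a quarter of the margin.

The resulting network has size $\mathcal O(n/b+b\log n)$, and its depth and precision are $\mathcal O(b\log n)$. Take

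$$
b=\min\Big\{\big\lfloor d/(C\log n)\big\rfloor,\ \big\lceil\sqrt{n/\log n}\,\big\rceil\Big\}. \qquad ∎
$$

The converse combines the counting argument of [11, 15] with rational approximation, a method used for neural lower bounds in [21].

**Theorem 6.** *Let $\phi$ be standard. A $\phi$-network of size $s$, depth $d$ and precision $n^{\mathcal O(1)}$ that computes $\mathrm{CD}_n$ or $\mathrm{IP}_n$ satisfies*

$$
s=\Omega\Big(\frac n{d\log n}+\sqrt{\frac n{\log n}}\Big).
$$

*Proof.* We may assume $s\le n$. By Lemma 2 and Appendix B, we can replace $\phi$ by a rational function of degree $D=n^{\mathcal O(1)}$, with denominator positive on $\mathbb R$, while keeping the strict sign of the output pre-activation.

The input $\mathbf x$ enters only through the vector $\theta(\mathbf x)\in\mathbb R^s$ of its direct contributions to the pre-activations. Fix $\mathbf y$ to be the $i$-th unit vector and regard $\theta$ as a variable. Write $\theta$ and all gates of depth at most $l$ over a common positive denominator. Passing from $l$ to $l+1$ multiplies the bound on the degrees by at most $sD+1$. The output pre-activation thus has the sign of a polynomial $A_i(\theta)$ of degree at most $\Delta=(sD+1)^d$.

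For this $\mathbf y$, both functions equal $x_i$. Hence $A_1,\dots,A_n$ realize all $2^n$ strict sign patterns. By Warren's theorem [22], $n\ge s$ real polynomials of degree at most $\Delta$ in $s$ variables realize at most $(4e\Delta n/s)^s$ such patterns. This gives $n=\mathcal O(sd\log n)$. Since $d\le s$, it also gives $n=\mathcal O(s^2\log n)$. ∎

## 4 Discussion

### 4.1 Parameters of the construction

**Scale $\beta$.** The gap grows like $\log(1/\beta)$ until this quantity reaches the number of inputs. Polynomially bounded weights and inverse polynomial margins correspond to $p=\mathcal O(\log n)$. By Corollary 2(ii), a logarithmic gap against PL networks, as large as the gap in [7], is the most that this regime allows. A linear gap requires exponentially large weights, as in Theorem 1, or exponentially small margins, as in Theorem 3.

**Shift $a$.** Any point with $\phi''(a)\ne0$ can be used. For SiLU one may take $a=0$, and for $\sigma$ and tanh any $a\ne0$.

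**Input distribution.** The hard distribution is concentrated near the decision boundary. Our lower bounds concern exact computation, or approximation under that distribution. They do not rule out small approximating networks under the uniform distribution. We have not optimized the constants.

### 4.2 Limits of the results

The lower bounds of Theorems 2 and 3 hold for both $T$ and $L$, but the matching upper bounds concern $L$. We do not prove a polynomial bound on $T$ for smooth networks with arbitrary real weights, nor on $L$ when such networks have several hidden layers. A superlinear lower bound on $T$ for an explicit function would give a superlinear lower bound for ordinary Boolean circuits.

Theorem 6 assumes polynomial precision. For logistic networks with unrestricted weights, the size needed for coincidence detection lies between Maass's $\Omega(n^{1/4})$ and the $\mathcal O(\sqrt{n\log n})$ of Theorem 5. For admissible piecewise polynomial activations, Theorem 5 matches his unrestricted bound $\Omega(\sqrt n)$ within a factor $\sqrt{\log n}$.

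## 5 Conclusion

A smooth network with two neurons can do the work of $\Omega(n)$ threshold or ReLU gates on $n$ Boolean inputs, and a random one typically does. For one hidden layer of SiLU, logistic or tanh neurons, this is the exact order of the largest saving over PL networks. The cause is the curvature of the activation, which gives multiplication at every scale for a fixed number of neurons. The same property reduces the size needed for coincidence detection and inner product to about $\sqrt n$.

## Appendix A. Density of random subset sums

The following lemma is a version of Lueker's theorem [14] in fixed dimension. Its proof follows his idea of tracking the covered volume.

**Lemma 3.** *Fix $k$ and $R>0$, and take at least $\lfloor n/2\rfloor$ independent $\mathcal N(0,I_k/n)$ vectors. There is $c>0$ such that, for large $n$ and with probability at least $1-2^{-cn}$, every $z\in\mathbb R^k$ with $\|z\|\le R$ is within $2^{-cn}$ of a subset sum.*

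*Proof.* Multiply by $\sqrt n$, so that the vectors are standard Gaussian and $\|z\|\le R\sqrt n$. Take two disjoint groups of $t=\lfloor n/5\rfloor$ vectors, and let $Q=[-1,1]^k$.

*The first group covers $Q$.* Denote its vectors by $w_1,\dots,w_t$. For $\delta\in(0,1)$, put

$$
S_0=[-\delta,\delta]^k,\qquad S_j=S_{j-1}\cup\big((S_{j-1}+w_j)\cap Q\big),\qquad v_j=\frac{\operatorname{vol}S_j}{\operatorname{vol}Q}.
$$

Every point of $S_j$ is within $\delta$ of a subset sum in the maximum norm, and $v_{j-1}\le v_j\le2v_{j-1}$.

The Gaussian density is bounded below on $Q-Q$. Given $S_{j-1}$, each point of $Q\setminus S_{j-1}$ therefore enters $S_j$ with probability at least $c_0v_{j-1}$, where $c_0=c_0(k)\in(0,1)$. Hence

$$
\mathbb E[v_j-v_{j-1}\mid S_{j-1}]\ge c_0v_{j-1}(1-v_{j-1}).
$$

Let $\Phi_j=1/v_j-1$. Since $\Phi_{j-1}-\Phi_j\ge(v_j-v_{j-1})/(2v_{j-1}^2)$, we obtain $\mathbb E\Phi_j\le(1-c_0/2)\,\mathbb E\Phi_{j-1}$. Using $\Phi_0\le\delta^{-k}$, $1-v_t\le\Phi_t$ and Markov's inequality,

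$$
\Pr\big[1-v_t\ge(\delta/2)^k\big]\le2^k\delta^{-2k}e^{-c_0t/2}.
$$

For $\delta=e^{-c_0t/(8k)}$ this probability is exponentially small. Outside this event, $S_t$ meets $z+[-\delta,\delta]^k$ for every $z\in Q$, because that cube occupies at least a fraction $(\delta/2)^k$ of $Q$. Every point of $Q$ is then within $2\delta$ of a subset sum in the maximum norm.

*The second group moves any target into $Q$.* Let $e_1,\dots,e_k$ be the unit vectors. By Chernoff's bound, with probability $1-2^{-\Omega(n)}$ each of the $2k$ balls with centre $\pm e_i/2$ and radius $1/(8\sqrt k)$ contains $\Omega(n)$ vectors of this group.

If $z\notin Q$, choose $i$ with $|z_i|=\|z\|_\infty>1$, and subtract an unused vector $w$ from the ball around $\operatorname{sign}(z_i)e_i/2$. Then $z\cdot w\ge3|z_i|/8$ and $\|w\|^2\le\frac12$, so

$$
\|z-w\|^2\le\|z\|^2-\frac{|z_i|}4\le\|z\|^2-\frac{\|z\|}{4\sqrt k}.
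$$

Each step lowers the norm by at least $1/(8\sqrt k)$. The target therefore enters $Q$ after $\mathcal O(\sqrt n)$ steps, before any ball is exhausted. The first group then approximates what remains. ∎

## Appendix B. Rational approximation of the standard activations

We combine the approximation of the exponential in [6] with Newman's construction [18].

**Lemma 4.** *For standard $\phi$ and $P\ge1$, there is a rational function of degree $\mathcal O(P^2)$, with denominator positive on $\mathbb R$, that is within $2^{-P}$ of $\phi$ on $[-2^P,2^P]$.*

*Proof.* It suffices to approximate $\sigma$ within $\mathcal O(2^{-N})$ on $[-2^N,2^N]$, with degree $\mathcal O(N^2)$, for every even $N\ge2$. Taking $N=2P+\mathcal O(1)$ then handles all three activations.

Let $E(t)=\sum_{j\le N}t^j/j!$, which is positive on $\mathbb R$ because $N$ is even. For $j>N$, the coefficient of $t^j/j!$ in $e^tE(t)$ is $\sum_{i\le N}\binom ji\ge2^N$. Hence, for $t\ge0$,

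$$
0\le\frac1{E(t)}-e^{-t}=\frac{\sum_{j>N}t^j/j!}{e^tE(t)}\le2^{-N}.
$$

The function $r=E/(1+E)$ thus takes values in $(0,1)$ and is within $2^{-N}$ of $\sigma$ on $[0,\infty)$.

Next put

$$
\Pi(t)=\prod_{j=-N}^{N}(t+2^j)^N,\qquad\chi(t)=\frac{\Pi(t)}{\Pi(t)+\Pi(-t)}\in[0,1].
$$

For $2^{-N}\le t\le2^N$, all the ratios $|2^j-t|/(2^j+t)$ are at most $1$, and one of them is at most $1/3$. Therefore $\chi(-t)=1-\chi(t)\le3^{-N}$ on this interval.

Define

$$
R(t)=\chi(t)\,r(t)+\chi(-t)\big(1-r(-t)\big).
$$

It has degree $\mathcal O(N^2)$ and a positive denominator. Like $\sigma$, it satisfies $R(t)+R(-t)=1$, so we only need to consider $t\ge0$. On $[2^{-N},2^N]$ the error is at most $2^{-N}+3^{-N}$. On $[0,2^{-N}]$, each of $r(t)$, $1-r(-t)$ and $\sigma(t)$ equals $\frac12+\mathcal O(2^{-N})$, and $R(t)$ is a convex combination of the first two. ∎
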